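\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}^w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A First-Order Proof of the Relationship between General MP and DPP for Recursive Control with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We give a short proof of the theorem of Wang and Shi that relates the two adjoint processes of a recursive control problem with jumps to the spatial semijets of the value function. The coefficients have bounded first and second derivatives, and the second-order adjoint process is the unique bounded solution of its equation. Like the original proof, ours uses Bellman's identity along the optimal trajectory. We prove this identity when the derivative of the generator in the jump variable exceeds $-1$, and show that the theorem can fail without the identity. The method is to differentiate the first-order adjoint equation once in the initial state, which takes only first-order expansions and $L^2$ estimates. The companion statement in the time variable is false as printed, and we deduce a corrected one.

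\vspace{2mm}
\noindent{\bf Keywords:}\quad Recursive optimal control, Poisson jumps, adjoint equations, dynamic programming, semijets

\section{Introduction}

In a recursive control problem the cost is the initial value of a {\it backward stochastic differential equation} (BSDE); see Pardoux and Peng \cite{PP} and Duffie and Epstein \cite{DE}. The general {\it maximum principle} (MP) of Peng \cite{Peng}, carried over to such costs by Hu \cite{Hu}, is stated in terms of two adjoint processes $p$ and $P$. The {\it dynamic programming principle} (DPP) is stated in terms of the value function $V$, which need not be smooth.

Zhou \cite{Zhou} linked the two through semijets, by keeping the optimal control fixed and moving the initial state; see also \cite{YZ}. His result was extended to jump diffusions by Shi and Wu \cite{SW} and to recursive costs by Nie et al.\ \cite{NSW}. Later work covers fully coupled systems \cite{HJX}, evolution equations \cite{HLT} and quadratic generators \cite{DS}. For recursive costs with jumps, the main theorem of Wang and Shi \cite[Theorem 4.1]{WS} says that $(-p,-P)$ lies in the superjet of $V$ along an optimal trajectory and bounds the subjet. Their proof expands the state to second order and applies It\^o's formula to a quadratic approximation of the cost. It then estimates nine remainder processes, using moments of order up to sixteen.

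Peng \cite{Peng2} observed, for diffusions, that the adjoint processes are the gradient and Hessian of the cost of the fixed control. The closest recent work, by Ma et al.\ \cite{MMT}, develops this idea with jumps by means of stochastic flows and the It\^o--Wentzell formula. It treats non-recursive costs and a finite jump measure, and it needs invertible jump maps and more than $n/2+6$ derivatives in dimension $n$. We also start from Peng's observation. Our tools are classical: differentiation of a BSDE in a parameter \cite{EPQ} (see \cite{Li} for second derivatives with jumps), the representation of the first variation of the cost through $p$ \cite{Hu}, and an inequality of Fefferman type \cite{DT}.

This paper contributes the following.

(1) We prove \cite[Theorem 4.1]{WS} by applying one chain rule three times: to the state, to the cost and to the first-order adjoint equation. There is no second-order variational equation, no It\^o formula for a quadratic form, and no moment of the state beyond the second. The last point matters, because \cite{WS} bounds the jump coefficient only in $L^2(\nu)$, and this does not give higher moments.

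(2) We make two points of the statement precise. First, the proof in \cite{WS} takes Bellman's identity \eqref{B} from Li and Peng \cite{LP}. This identity does not follow from the hypotheses listed in \cite{WS}, and under those alone the theorem is false (Example \ref{ex1}). We therefore state \eqref{B} as a hypothesis, and prove it when $g_{\tilde z}>-1$. Second, the equation for $P$ need not be Lipschitz. We show that it has a unique bounded solution, and this is the solution we use.

(3) The statements involving time, \cite[Theorems 4.2 and 4.3]{WS}, fail even when \eqref{B} holds (Example \ref{ex2}). They replace a jump by a quadratic approximation, a defect that Ma et al.\ \cite{MMT} identified in the MP. We derive a corrected version from the main theorem, under the same hypotheses.

Section 2 sets up the problem. Section 3 contains the whole proof of the main theorem. Section 4 treats the time variable, Section 5 gives the two counterexamples, and Section 6 concludes.

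{\it Notations.}\quad We write $|\cdot|$ for Euclidean, Hilbert and operator norms, and $\mathcal S^n$ for the symmetric $n\times n$ matrices. Intervals in $\mathcal S^n$ refer to the usual order. Conditional expectation given $\mathcal F_s$ is $\E_s$. Left limits are understood in stochastic integrands. The constant $C$ may change from line to line.

\section{Problem statement, adjoint equations and DPP}

Fix $T>0$, a nonempty set $\mathbf U\subset\R^k$ and a $\sigma$-finite measure $\nu$ on a Polish space $\cE$. Put $\cL^2=L^2(\nu)$. An element of $\cU[t,T]$ is a probability space carrying a one-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[t,T]$, together with a $\mathbf U$-valued control $u$. The compensated measure is $\tilde N=N-\nu(de)ds$. The control is predictable for the augmented filtration $(\mathcal F_s)$ of $(W,N)$, and $\sup_s|u_s|$ has finite moments. The system is
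\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_\cE f(s,X_{s-},u_s,e)\tilde N(de,ds),& X_t&=x,\\
-dY_s&=g(s,\Theta_s,u_s)ds-Z_sdW_s-\int_\cE\tilde Z_s(e)\tilde N(de,ds),& Y_T&=\phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Theta=(X,Y,Z,\tilde Z)$ takes values in $\R^n\times\R\times\R\times\cL^2$. The cost and the value function are
\[
J(t,x;u)=-Y_t,\qquad V(t,x)=\inf_{u\in\cU[t,T]}J(t,x;u).
\]
We assume the following.

\medskip
\noindent{\bf(A1)} The coefficients are Borel, $|b|+|\sigma|+\|f\|_{\cL^2}\le C(1+|x|+|u|)$, and $|g(s,x,0,0,0,u)|\le C(1+|x|)$.

\noindent{\bf(A2)} The maps $b,\sigma,\phi$ and the $\cL^2$-valued map $f$ are $C^2$ in $x$, and $g$ is $C^2$ in $\theta=(x,y,z,\tilde z)$. All their first and second derivatives are uniformly bounded. The gradient $\gamma:=g_{\tilde z}\in\cL^2$ is also uniformly bounded as a function of $e$.
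\medskip

These conditions follow from (H1)--(H3) of \cite{WS}. There $g$ depends on $\tilde z$ through $\int\tilde z\,d\nu$, and $\gamma$ is a bounded scalar; see (2.6) and (2.8) of that paper.

From now on we suppress $u_s$. Coefficients written without a state argument are evaluated along $\Theta$. For $\pi=(p,q,\tilde q)$ put
\[
\Psi=\big[\,I,\ p,\ q+\sigma_x^\top p,\ \tilde q+f_x^\top(p+\tilde q)\,\big],
\]
where the last block acts by integration against $\nu$. With all derivatives taken at a point $\theta$, define
\begin{equation}\label{F}
F(s,\theta,\pi)=b_x^\top p+\sigma_x^\top q+\int_\cE f_x^\top\tilde q\,d\nu+\Psi Dg=g_x+A(s,\theta)\pi,
\end{equation}
so that
\[
A\pi=(b_x^\top+g_y)p+g_zq+\sigma_x^\top(q+g_zp)+\int_\cE\big[\gamma\tilde q+f_x^\top(\tilde q+\gamma p+\gamma\tilde q)\big]d\nu .
\]
By (A2), the linear map $A(s,\theta)$ is uniformly bounded and continuous in $\theta$. (The product $\gamma f_x$ is continuous in $\cL^2$ by dominated convergence.) The adjoint equations are
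\begin{align}
-dp&=F(s,\Theta,\pi)ds-q\,dW-\int_\cE\tilde q\,d\tilde N,&p_T&=\phi_x(X_T),\label{ad1}\\
-dP&=\Big[Pb_x+Q\sigma_x+\int_\cE\tilde Qf_xd\nu+A\Lambda+S\Big]ds-Q\,dW-\int_\cE\tilde Q\,d\tilde N,&P_T&=\phi_{xx}(X_T).\label{ad2}
\end{align}
Here $A$ acts column by column, $b_{xx}^\top p$ means $\sum_ip^ib^i_{xx}$, and
\begin{align*}
\Lambda&=\big(P,\ Q+P\sigma_x,\ \tilde Q+(P+\tilde Q)f_x\big),\\
S&=b_{xx}^\top p+\sigma_{xx}^\top(q+g_zp)+\int_\cE f_{xx}^\top(\tilde q+\gamma p+\gamma\tilde q)d\nu+\Psi D^2g\,\Psi^\top .
\end{align*}

\begin{remark}
These are equations (2.8) and (2.9) of \cite{WS}, with the terms regrouped. Indeed, with $M=\tilde Q+\gamma(P+\tilde Q)$, the bracket in \eqref{ad2} expands to
\begin{align*}
&Pb_x+b_x^\top P+g_yP+g_zQ+(Q+g_zP)\sigma_x+\sigma_x^\top(Q+g_zP)+\sigma_x^\top P\sigma_x\\
&\qquad+\int_\cE\big[\gamma\tilde Q+Mf_x+f_x^\top M+(1+\gamma)f_x^\top(P+\tilde Q)f_x\big]d\nu+S.
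\end{align*}
\end{remark}

The DPP enters only through {\it Bellman's identity} for an optimal trajectory:
\begin{equation}\label{B}
V(s,X_s)=-Y_s\quad\text{a.s., for each }s\in[t,T].\tag{B}
\end{equation}
This is the identity invoked in Step 6 of the proof of \cite[Theorem 4.1]{WS}.

Finally, the superjet $\cD_x^{2,+}V(s,y)$ consists of the pairs $(p',P')\in\R^n\times\mathcal S^n$ such that
\[
V(s,y+\xi)\le V(s,y)+\ip{p'}{\xi}+\tfrac12\ip{P'\xi}{\xi}+o(|\xi|^2)\qquad(\xi\to0).
\]
The subjet $\cD_x^{2,-}$ is defined by the reverse inequality. For $\cD_x^{1,\pm}$, omit the quadratic term and use $o(|\xi|)$.

\section{Relationship between general MP and DPP: State variable}

\subsection{Some preliminary results}

We use the usual $L^2$ theory of Lipschitz equations with jumps \cite{TL,BBP}. Let $y$ be a c\`adl\`ag adapted process with $\E\sup|y|^2<\infty$ and
\[
dy=\mu\,ds+z\,dW+\int_\cE\tilde z\,d\tilde N,\qquad \eta:=(y,z,\tilde z),\qquad\int_t^T|\eta|^2ds<\infty\ \text{ a.s.}
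\]
For a progressive process $\alpha\ge0$, the forward and backward estimates read
\begin{align}
|\mu|+|z|+|\tilde z|\le C|y|+\alpha\ &\Longrightarrow\ \E\sup|y|^2\le C'\E\Big[|y_t|^2+\int_t^T\alpha^2dr\Big],\label{fw}\\
|\mu|\le C|\eta|+\alpha\ &\Longrightarrow\ |y_s|^2+\E_s\int_s^T|\eta|^2dr\le C'\E_s\Big[|y_T|^2+\Big(\int_s^T\alpha\,dr\Big)^2\Big].\label{bw}
\end{align}
Estimate \eqref{bw} is often stated with $\int\alpha^2$. To get the form above, split $\mu=\mu^1+\mu^2$ with $|\mu^1|\le C|\eta|$ and $|\mu^2|\le\alpha$, and apply that version to $y-\int_s^\cdot\mu^2dr$. By the same shift, a Lipschitz BSDE with square-integrable terminal value is uniquely solvable when its generator at zero lies in $L^2(\Omega;L^1[t,T])$.

By the compensation formula, a predictable relation that holds at every atom of $N$ holds $ds\,d\nu\,d\PP$-a.e. For example, $|y|\le c$ implies $|\tilde z(e)|\le2c$ a.e., since $\tilde z$ gives the jumps of $y$.

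The first lemma is a known form of Fefferman's inequality (cf.\ \cite{DT}).

\begin{lemma}\label{fef}
Let $a,v\ge0$ be progressive, with $\E_s\int_s^Ta^2dr\le c$ for all $s$. Then
\[
\E\Big(\int_t^Tav\,ds\Big)^2\le4c\,\E\int_t^Tv^2ds.
\]
\end{lemma}

\begin{proof}
By stopping, assume that $I=\int_t^Tav\,ds$ is bounded. Put $m_s=\sup_{r\le s}\E_rI$ and $m_{t-}=0$. Fubini's theorem, optional projection and Doob's inequality give
\[
\E\int_t^Tm^2a^2ds=\E\int_{[t,T]}\Big(\E_s\int_s^Ta^2dr\Big)d(m_s^2)\le c\,\E m_T^2\le4c\,\E I^2 .
\]
Now apply the Cauchy--Schwarz inequality to $\E I^2=\E\int(\E_sI)av\,ds\le\E\int mav\,ds$.
\end{proof}

\begin{lemma}\label{bdd}
Let (A1) and (A2) hold. Equation \eqref{ad1} has a unique square-integrable solution, and \eqref{ad2} has a unique square-integrable solution with $P$ bounded. The matrix $P$ is symmetric and, with $C$ independent of $(t,x,u)$,
\[
|p|+|\tilde q(e)|+|P|+|\tilde Q(e)|\le C,\qquad \E_s\int_s^T|\pi|^2dr\le C .
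\]
\end{lemma}

\begin{proof}
Equation \eqref{ad1} is Lipschitz and $g_x,\phi_x$ are bounded, so \eqref{bw} gives the claims on $\pi$. Hence $|S|\le C(1+|\pi|^2)$, and
\[
\E_s\Big(\int_s^T|S|dr\Big)^2=2\,\E_s\int_s^T|S_r|\,\Big(\E_r\int_r^T|S|dr'\Big)dr\le C .
\]
The only term of \eqref{ad2} that may fail to be Lipschitz is $\int(1+\gamma)f_x^\top\tilde Qf_xd\nu$. Replace $\tilde Q$ in this term by a bounded predictable $K$. The resulting equation is Lipschitz, and \eqref{bw} bounds its $P$ and $\tilde Q$ by $C(1+\|K\|_\infty)$. Put $\|K\|_\lambda=\operatorname{ess\,sup}e^{\lambda s}|K_s(e)|$. For two inputs, \eqref{bw} gives
\[
e^{\lambda s}|P_s-P'_s|\le\frac C\lambda\|K-K'\|_\lambda,\qquad\text{hence}\qquad\|\tilde Q-\tilde Q'\|_\lambda\le\frac{2C}\lambda\|K-K'\|_\lambda .
\]
So $K\mapsto\tilde Q$ is a contraction for $\lambda=4C$. This gives existence, uniqueness and the bound. The transpose of a solution is a solution, so $P$ is symmetric.
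\end{proof}

We always use this solution of \eqref{ad2}. It is the process of \cite{WS} whenever \eqref{ad2} has only one square-integrable solution, as is taken for granted there.

\subsection{Main results}

\begin{theorem}\label{main}
Let (A1) and (A2) hold. Let $\bar u$ be optimal at $(t,x)$, with trajectory $\Theta$ satisfying \eqref{B} and with adjoint processes $p,P$ as in Lemma \ref{bdd}. Then, almost surely, for all $s\in[t,T]$,
\begin{gather}
\{-p_s\}\times[-P_s,\infty)\subseteq\cD_x^{2,+}V(s,X_s),\qquad
\cD_x^{2,-}V(s,X_s)\subseteq\{-p_s\}\times(-\infty,-P_s],\label{jets}\\
\cD_x^{1,-}V(s,X_s)\subseteq\{-p_s\}\subseteq\cD_x^{1,+}V(s,X_s).\label{jets1}
\end{gather}
\end{theorem}

The theorem rests on the following fact, in which optimality plays no role.

\begin{proposition}\label{diff}
Let (A1) and (A2) hold. For every $u\in\cU[t,T]$, the function $J(t,\cdot\,;u)$ is twice differentiable, with $J_x(t,x;u)=-p_t$ and $J_{xx}(t,x;u)=-P_t$.
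\end{proposition}

\begin{proof}
A superscript $\xi$ marks the solutions of \eqref{sys} and \eqref{ad1} for the initial state $x+\xi$ and the same control. We write $o_2$ for any process or random variable whose norm in $L^2(ds\,d\PP)$ or $L^2(\PP)$ is $o(|\xi|)$.

The chain rule we need is this. Let $\varphi$ be differentiable and $\ell$-Lipschitz, where both $\varphi$ and $\ell$ may depend on $(s,\omega)$. If $\vartheta^\xi=\vartheta+\dot\vartheta\xi+\hat\vartheta$ with $\dot\vartheta$ square-integrable, then
\begin{equation}\label{chain}
\big|\varphi(\vartheta^\xi)-\varphi(\vartheta)-D\varphi(\vartheta)\dot\vartheta\xi\big|\le\ell\,\big(|\hat\vartheta|+o_2\big).
\end{equation}
Indeed, replacing $\vartheta^\xi$ by $\vartheta+\dot\vartheta\xi$ costs at most $\ell|\hat\vartheta|$. What is left, divided by $\ell|\xi|$, tends to zero pointwise and is at most $2|\dot\vartheta|$. So dominated convergence applies.

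\smallskip
Step 1. The state. Let the matrix process $\Phi$ solve
\[
d\Phi=b_x\Phi\,ds+\sigma_x\Phi\,dW+\int_\cE f_x\Phi\,d\tilde N,\qquad\Phi_t=I .
\]
Then $\E\sup|\Phi|^2<\infty$. The process $\hat X=X^\xi-X-\Phi\xi$ starts at zero, and by \eqref{chain} its three coefficients are bounded by $C|\hat X|+o_2$. By \eqref{fw}, $\sup|\hat X|=o_2$.

\smallskip
Step 2. The cost. Put $\dot\Theta=(\Phi,\dot Y,\dot Z,\dot{\tilde Z}):=\Psi^\top\Phi$, so that $\dot Y=p^\top\Phi$. In the product rule for $p^\top\Phi$, the first three terms of \eqref{F} cancel, which leaves
\[
-d\dot Y=(Dg)^\top\dot\Theta\,ds-\dot Z\,dW-\int_\cE\dot{\tilde Z}\,d\tilde N,\qquad\dot Y_T=\phi_x(X_T)^\top\Phi_T .
\]
Since $p$ and $\tilde q$ are bounded, \eqref{bw} applies and shows that $\dot\Theta$ is square-integrable. Let $\hat\Theta=\Theta^\xi-\Theta-\dot\Theta\xi$. By \eqref{chain} and Step 1, its component $\hat Y$ has terminal value $o_2$ and drift bounded by $C|\hat\Theta|+o_2$. As $\hat X=o_2$, estimate \eqref{bw} gives $\hat\Theta=o_2$ and
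\[
Y^\xi_t-Y_t-\ip{p_t}{\xi}=o(|\xi|).
\]
Thus $J_x(t,x;u)=-p_t$. Since $x$ is arbitrary, also $J_x(t,x+\xi;u)=-p^\xi_t$.

\smallskip
Step 3. The first-order adjoint process. Put $a=1+|\pi|$. Since $p$ and $\tilde q$ are bounded, the map $\theta\mapsto F(s,\theta,\pi_s)$ is differentiable and $Ca_s$-Lipschitz. Differentiating \eqref{F} gives $F_\theta\Psi^\top=S$, that is, $F_\theta\dot\Theta=S\Phi$.

Put $\dot\pi=(\dot p,\dot q,\dot{\tilde q}):=\Lambda\Phi$, so that $\dot p=P\Phi$. In the product rule for $P\Phi$, the first three terms of the bracket in \eqref{ad2} cancel, which leaves
\[
-d\dot p=\big(A\dot\pi+F_\theta\dot\Theta\big)ds-\dot q\,dW-\int_\cE\dot{\tilde q}\,d\tilde N,\qquad\dot p_T=\phi_{xx}(X_T)\Phi_T .
\]
This is the linearization of \eqref{ad1}. By Lemma \ref{bdd}, $P$ and $\tilde Q$ are bounded and Lemma \ref{fef} applies to $a$. So \eqref{bw}, with $\alpha=Ca|\dot\Theta|$, shows that $\dot\pi$ is square-integrable.

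Let $\hat\pi=\pi^\xi-\pi-\dot\pi\xi$. By \eqref{chain} for $\phi_x$, we have $\hat p_T=o_2$. The generator of $\hat p$ is
\[
A(\Theta^\xi)\hat\pi+\big[A(\Theta^\xi)-A(\Theta)\big]\dot\pi\xi+\big[F(\Theta^\xi,\pi)-F(\Theta,\pi)-F_\theta(\Theta,\pi)\dot\Theta\xi\big].
\]
The first term is bounded by $C|\hat\pi|$. The second is $o_2$ by dominated convergence, because $A$ is bounded and continuous and $\Theta^\xi\to\Theta$ in measure. The third is bounded by $a\cdot o_2$, by \eqref{chain} and Step 2. Now \eqref{bw} and Lemma \ref{fef} give
\[
p^\xi_t-p_t-P_t\xi=o(|\xi|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Step 1. A given time. We use the standard restart of the weak formulation (cf.\ \cite{YZ}). Let $\tau$ be a stopping time with values in $[t,T]$. All our processes are functionals of $(W,N)$, and the noise after $\tau$ is a new noise independent of $\mathcal F_\tau$. Freezing the path up to $\tau$ therefore turns $\bar u$ into a control $u^\omega\in\cU[\tau(\omega),T]$, for a.e.\ $\omega$. The equations \eqref{sys}, \eqref{ad1} and \eqref{ad2} remain valid after freezing. This follows from Fubini's theorem, on approximating the stochastic integrals by elementary ones with summable $L^2$ errors. By uniqueness, Proposition \ref{diff} and Taylor's formula, almost surely and for all $\xi$,
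\begin{equation}\label{touch}
V(\tau,X_\tau+\xi)\le J(\tau,X_\tau+\xi;u^\omega)=-Y_\tau-\ip{p_\tau}{\xi}-\tfrac12\ip{P_\tau\xi}{\xi}+o(|\xi|^2).
\end{equation}
By Lemma \ref{bdd}, the remainder is also at most $C|\xi|^2$.

Take $\tau=s$. By \eqref{B}, this is the first inclusion in \eqref{jets}. If $(p',P')$ is in the subjet, then \eqref{touch} gives
\[
\ip{p'+p_s}{\xi}+\tfrac12\ip{(P'+P_s)\xi}{\xi}\le o(|\xi|^2),
\]
so $p'=-p_s$ and $P'\le-P_s$. The same comparison to first order gives \eqref{jets1}. Thus the inclusions hold almost surely for each $s$.

\smallskip
Step 2. One null set for all times. For $s\ge t$, the function $V(s,\cdot)$ is finite by \eqref{B}, and it is $C$-Lipschitz because $|J_x|\le C$. Inequality \eqref{touch} does not use optimality. Applied at time $r$ to any trajectory $(X',Y')$ started at $(s,y)$, it gives $V(r,y)\le\E[-Y'_r+C|X'_r-y|]$. Hence
\begin{equation}\label{usc}
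\limsup_{r\downarrow s}V(r,y)\le V(s,y).
\end{equation}
So each set $\{V(\cdot,y)<c\}$ is a countable union of intervals, and $V$ is Borel on $[t,T]\times\R^n$. The processes
\[
\rho_s(\delta)=\sup_{0<|\xi|\le\delta}|\xi|^{-2}\Big[V(s,X_s+\xi)+Y_s+\ip{p_s}{\xi}+\tfrac12\ip{P_s\xi}{\xi}\Big]^+
\]
are therefore optional. By \eqref{touch}, the relations
\begin{equation}\label{rho}
\sup_{\delta>0}\rho_s(\delta)\le C,\qquad\lim_{\delta\downarrow0}\rho_s(\delta)=0
\end{equation}
hold almost surely at every stopping time. The optional section theorem \cite[Chapter IV]{DM} says that an optional relation with this property holds almost surely for all $s$. In particular $V(s,X_s)\le-Y_s$ for all $s$. The reverse inequality follows from \eqref{B} at rational times, \eqref{usc} and right-continuity. So \eqref{B} and \eqref{rho} hold for all $s$ outside one null set, and the inclusions follow as in Step 1.
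\end{proof}

The next result supplies \eqref{B} by the usual strict comparison argument. It covers every $g$ that is nondecreasing in $\tilde z$ or independent of it.

\begin{proposition}\label{bell}
Let (A1) and (A2) hold, and suppose that $g_{\tilde z}(s,\theta,u)>-1$ $\nu$-a.e., for all $(s,\theta,u)$. Then every optimal trajectory satisfies \eqref{B}.
\end{proposition}

\begin{proof}
By \eqref{touch}, $V(s,X_s)\le-Y_s$. Suppose the inequality is strict with positive probability. The open sets $\{(y,c):J(s,y;v)<c\}$, $v\in\cU[s,T]$, have a countable subfamily with the same union. So for some $v$ the event $B=\{J(s,X_s;v)<-Y_s\}$ has positive probability. On $B$, switch at time $s$ from $\bar u$ to $v$, driven by the noise after $s$. The new solution $Y'$ satisfies $Y'_s\ge Y_s$, strictly on $B$.

On $[t,s]$, the difference $Y'-Y$ solves a homogeneous linear BSDE. Its coefficients $\bar g_y,\bar g_z,\bar\gamma$ are the averages of $g_y,g_z,\gamma$ along a segment. Let $\Gamma$ solve $d\Gamma=\Gamma_-(\bar g_ydr+\bar g_zdW+\int\bar\gamma\,d\tilde N)$ with $\Gamma_t=1$. It is square-integrable, and strictly positive because $\bar\gamma>-1$. The product rule gives $Y'_t-Y_t=\E[\Gamma_s(Y'_s-Y_s)]>0$, which contradicts optimality.
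\end{proof}

\begin{remark}
If $V(s,\cdot)$ is twice differentiable, Theorem \ref{main} gives $p_s=-V_x(s,X_s)$ and $P_s\le-V_{xx}(s,X_s)$. In \cite[Theorem 3.1]{WS} these two relations are obtained with three and four spatial derivatives of $V$, respectively.
\end{remark}

\section{Relationship between general MP and DPP: Time variable}

This section is an application of Theorem \ref{main}, and we keep its hypotheses. The parabolic superjet $\cD_{t+,x}^{1,2,+}V(s,y)$ consists of the triples $(c,p',P')$ such that
\[
V(s+h,y+\xi)\le V(s,y)+ch+\ip{p'}{\xi}+\tfrac12\ip{P'\xi}{\xi}+o(h+|\xi|^2)
\]
as $(h,\xi)\to0$ with $h\ge0$. The subjet is defined by the reverse inequality, and $\cD_{t+}^{1,\pm}$ by restricting to $\xi=0$. Put
\begin{equation}\label{H}
\cH_s=g(s)+\ip{p_s}{b(s)}+\ip{q_s}{\sigma(s)}-\tfrac12\ip{P_s\sigma(s)}{\sigma(s)}+\int_\cE\big[\tilde Z_s(e)-\ip{p_s}{f(s,e)}\big]\nu(de).
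\end{equation}

\begin{lemma}\label{time}
Under the hypotheses of Theorem \ref{main}, for each $R>0$ there is $C_R$ such that $V(r,y)\le V(r+h,y)+C_Rh$ whenever $t\le r\le r+h\le T$ and $|y|\le R$.
\end{lemma}

\begin{proof}
By \eqref{B}, $|V(r,y)|\le\E[|Y_r|+C|X_r-y|]\le C_R$. Take $v$ such that $\psi=J(r+h,\cdot\,;v)$ satisfies $\psi(y)\le V(r+h,y)+1$. Start at $(r,y)$, use a fixed $u_0\in\mathbf U$ until $r+h$, and then use $v$. The trajectory $\Theta'$ satisfies
\[
Y'_{r+h}=-\psi(X'_{r+h}),\qquad|\E X'_{r+h}-y|+\E|X'_{r+h}-y|^2\le C_Rh .
\]
Estimate \eqref{bw} for $Y'+\psi(y)$ on $[r,r+h]$ gives $\E\int_r^{r+h}|\Theta'|^2\le C_Rh$. Hence $\E\int_r^{r+h}|g(\Theta')|\le C_Rh$. Since $\psi_x$ and $\psi_{xx}$ are bounded uniformly in $v$,
\[
V(r,y)\le-Y'_r\le\E\psi(X'_{r+h})+C_Rh\le\psi(y)+C_Rh .
\]
Take the infimum over $v$.
\end{proof}

\begin{theorem}\label{par}
Under the hypotheses of Theorem \ref{main}, the following hold for a.e.\ $s\in[t,T]$, almost surely. The integral in \eqref{H} converges absolutely, and
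\begin{gather}
[\cH_s,\infty)\times\{-p_s\}\times[-P_s,\infty)\subseteq\cD_{t+,x}^{1,2,+}V(s,X_s),\label{p1}\\
\cD_{t+,x}^{1,2,-}V(s,X_s)\subseteq(-\infty,\cH_s]\times\{-p_s\}\times(-\infty,-P_s],\label{p2}\\
[\cH_s,\infty)\subseteq\cD_{t+}^{1,+}V(s,X_s),\qquad\cD_{t+}^{1,-}V(s,X_s)\subseteq(-\infty,\cH_s].\label{p3}
\end{gather}
Moreover, $Z_s=\ip{p_s}{\sigma(s)}$ and $\tilde Z_s(e)=V(s,X_s)-V(s,X_s+f(s,e))$ for $\nu$-a.e.\ $e$.
\end{theorem}

\begin{proof}
Outside one null set, \eqref{B} and \eqref{rho} hold at all times, and for all $r$ and $\zeta$,
\begin{equation}\label{star}
V(r,X_r+\zeta)\le-Y_r-\ip{p_r}{\zeta}-\tfrac12\ip{P_r\zeta}{\zeta}+|\zeta|^2\rho_r(|\zeta|).
\end{equation}

Step 1. The jump term. At an atom $(r,e)$ of $N$, identity \eqref{B} and inequality \eqref{star} with $\zeta=-f$ give
\[
V(r,X_{r-}+f)=-Y_{r-}-\tilde Z,\qquad V(r,X_{r-})\le-Y_{r-}-\tilde Z+\ip{p_{r-}+\tilde q}{f}+C|f|^2 .
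\]
These relations are predictable. So they hold $dr\,d\nu\,d\PP$-a.e., and the left limits may then be dropped. The first is the formula for $\tilde Z$. Combining them with \eqref{star} for $\zeta=f$, we get, pointwise in $e$,
\[
-C|f|^2\le\tilde Z-\ip pf\le\ip{\tilde q}f+C|f|^2 .
\]
Thus the integral in \eqref{H} converges absolutely. Choose sets $\cE_m\uparrow\cE$ of finite measure, and put
\[
c^m=g+\ip pb+\ip q\sigma+\int_{\cE_m}\big[\tilde Z-\ip pf\big]d\nu+\int_{\cE\setminus\cE_m}\ip{\tilde q}f\,d\nu .
\]
Then $c^m-\frac12\ip{P\sigma}\sigma\to\cH$ a.e.\ as $m\to\infty$.

\smallskip
Step 2. Choice of the times. Put $\Xi=1+\sup|X|+\sup|\bar u|$ and $\beta=1+|\Theta|+|\pi|$. Both are square-integrable, and $|c^m|\le C_m\Xi\beta$. By the Hardy--Littlewood inequality, $\beta^*_s=\sup_hh^{-1}\int_s^{s+h}\beta\,dr$ is in $L^2(\PP)$ for a.e.\ $s$. Also, a.e.\ $s$ is almost surely a Lebesgue point of all the $c^m$ and $\rho(1/j)$, $j\in\mathbf N$, and an $L^2$ Lebesgue point of $\sigma,f,Z,\tilde Z$.

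Fix such an $s<T$ at which Step 1 holds. Freeze the path up to $s$, so that all values at time $s$ become constants. Domination by $C_m\Xi\beta^*_s$ or $C\Xi^2$ lets us take expectations in the Lebesgue limits for $c^m,\rho,\sigma$ and $f$.

Let $(h,\xi)\to0$ along a sequence, and put $\epsilon=(h+|\xi|^2)^{1/2}$. Since $\rho_r(\cdot)$ is nondecreasing and $\rho_s(1/j)\to0$,
\[
\lambda:=\Big(\epsilon+\epsilon^{-2}\int_s^{s+2\epsilon^2}\E\rho_r(\sqrt\epsilon)\,dr\Big)^{1/2}\longrightarrow0 .
\]
Once $\lambda\le1$, the interval $(s+h,s+h+\lambda\epsilon^2)$ contains a time $\tau$ with $\E\rho_\tau(\sqrt\epsilon)\le\lambda$. By Lemma \ref{time}, replacing $s+h$ by $\tau$ costs only $o(\epsilon^2)$ in the upper bound we seek. We may therefore assume that $\tau=s+h$, where now $h\le2\epsilon^2$.

\smallskip
Step 3. Averaging over paths without a jump in $\cE_m$. Fix $m$, and put
\[
\zeta_r=X_s+\xi-X_r,\qquad L_r=e^{\nu(\cE_m)(r-s)}\mathbf 1_{\{N(\cE_m\times(s,r])=0\}} .
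\]
Then $dL=-L_-\tilde N(\cE_m,dr)$ and $\E L_\tau=1$. Take $(r,\zeta)=(\tau,\zeta_\tau)$ in \eqref{star}, multiply by $L_\tau$ and take expectations. The left side is $V(\tau,X_s+\xi)$. For the affine part of the right side, the product rule gives
\begin{align*}
\E L_\tau\big[-Y_\tau-\ip{p_\tau}{\zeta_\tau}\big]
&=-Y_s-\ip{p_s}\xi+\E\int_s^\tau L\Big[c^m+\Big\langle F+\int_{\cE_m}\tilde q\,d\nu,\ \zeta\Big\rangle\Big]dr\\
&=V(s,X_s)-\ip{p_s}\xi+hc^m_s+o(h).
\end{align*}
The local martingale here has an integrable supremum, so its mean is zero. The term containing $\zeta$ is at most $C_mh\,\E[\beta_s^*\sup_{[s,\tau]}|\zeta|]=o(h)$ in absolute value.

For the quadratic part, put $G=\xi-\sigma(s)(W_\tau-W_s)$. On $\{L_\tau>0\}$ we have $\zeta_\tau=G-D$, where
\[
D=\int_s^\tau\Big(b-\int_{\cE_m}f\,d\nu\Big)dr+\int_s^\tau\big(\sigma(r)-\sigma(s)\big)dW+\int_s^\tau\!\!\int_{\cE\setminus\cE_m}f\,d\tilde N .
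\]
Here $\E|D|^2=h\kappa_m^2+o(h)$, with $\kappa_m^2=\int_{\cE\setminus\cE_m}|f(s,e)|^2\nu(de)$. The variables $|G|^2/\epsilon^2$ are uniformly integrable. Moreover $L_\tau\to1$, $P_\tau\to P_s$ and $\rho_\tau(|\zeta_\tau|)\to0$, boundedly and in probability. The last limit uses Step 2 and $\E|\zeta_\tau|^2=O(\epsilon^2)$. Consequently
\begin{align*}
&\E L_\tau\Big[-\tfrac12\ip{P_\tau\zeta_\tau}{\zeta_\tau}+|\zeta_\tau|^2\rho_\tau(|\zeta_\tau|)\Big]\\
&\qquad\le-\tfrac12\ip{P_s\xi}\xi-\tfrac h2\ip{P_s\sigma(s)}{\sigma(s)}+C(\kappa_m+\kappa_m^2)\epsilon^2+o(\epsilon^2).
\end{align*}
The constant does not depend on $m$, because $L_\tau\le2$ eventually. Add the two parts, pass to the limit along the sequence, and then let $m\to\infty$. This proves \eqref{p1}. Restricting to $h=0$ and to $\xi=0$, and comparing with the definition of the subjets, gives \eqref{p2} and \eqref{p3}.

\smallskip
Step 4. The formula for $Z$. By \eqref{B} and \eqref{p1}, for small $h$,
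\[
M_h:=Y_{s+h}-Y_s-\ip{p_s}{X_{s+h}-X_s}\ge-C\big(h+|X_{s+h}-X_s|^2\big).
\]
So the negative part of $M_h/\sqrt h$ tends to zero in probability. On the other hand, the drift in $M_h$ is $O(h)$. By the Lebesgue property and Lenglart's inequality, its stochastic integrands may be frozen at time $s$, with an error $o(\sqrt h)$ in probability. The compensated Poisson integral of a fixed $\cL^2$ function is also $o(\sqrt h)$ in probability, as one sees by splitting at $\cE_m$. Hence $M_h/\sqrt h$ converges in law to a centered Gaussian variable of variance $|Z_s-\ip{p_s}{\sigma(s)}|^2$. This limit is nonnegative, so its variance is zero.
\end{proof}

\section{Some examples}

In both examples $n=1$, $t=0$, $T=1$, and $\nu$ is a unit mass at one point. Hypotheses (H1)--(H3) of \cite{WS} hold.

\begin{example}[Bellman's identity cannot be omitted]\label{ex1}
Let $\mathbf U=[0,1]$, $b=\sigma=f=\phi=0$ and $g=u\sin x-\tilde z$. The product rule with $L_r=e^{r-s}\mathbf 1_{\{N((s,r])=0\}}$ gives
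\[
J(s,y;u)=-\sin y\ \E\int_s^1L_ru_r\,dr,\qquad\text{so}\qquad V(s,y)=-(1-s)(\sin y)^+ .
\]
Start at $x=1$, and let $T_1$ be the first jump time. The control $\bar u=\mathbf 1_{[0,T_1]}$ is optimal. On $\{T_1<s<1\}$ we have $Y_s=p_s=0$, whereas $V_x(s,1)=-(1-s)\cos1\ne0$. So \eqref{B}, \eqref{jets} and \eqref{jets1} all fail. Here $g_{\tilde z}=-1$, so the strict inequality in Proposition \ref{bell} is sharp.
\end{example}

\begin{example}[The time statement needs correction]\label{ex2}
Let $\mathbf U$ be a single point, $b=\sigma=g=0$, $f=2\pi$, $\phi=\sin$ and $x=\pi$, where $\pi$ now denotes the number. Then \eqref{B} holds, and
\[
X_s=\pi+2\pi(N_s-s),\qquad V(s,y)=-\sin(y+2\pi s),\qquad p\equiv-1,
\]
while $Y,Z,\tilde Z,q,\tilde q,P,Q,\tilde Q$ all vanish. Thus $\partial_sV(s,X_s)=2\pi$, in agreement with \eqref{H}. In \cite[Theorem 4.2]{WS} the jump term of $\cH$ is
\[
\int_\cE\big\langle\tilde q-\tfrac12(P+\tilde Q)f,\,f\big\rangle d\nu,
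\]
and the function $\cH$ defined there vanishes along this trajectory. That theorem therefore asserts $0\in\cD_{t+}^{1,+}V(s,X_s)=[2\pi,\infty)$, which is false. Theorem 4.3 of \cite{WS} fails for the same reason.
\end{example}

\section{Concluding remarks}

Multiplied by the first variation $\Phi$ of the state, the second-order adjoint equation becomes the linearization of the first-order one. So $P$ can be identified by a first-order argument in $L^2$, and Bellman's identity then passes the expansion of the cost to the value function. In the time variable a jump is rare but not small, and its contribution has to be kept exactly, as in \eqref{H}.

Our proof treats the forward equation before the backward ones. It does not cover the fully coupled problem with jumps raised at the end of \cite{WS}.

\end{document}
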